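# Complexity of multi-objective optimization with one common matrix: a superlinear trust region scheme and a lower bound for randomized methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Common-matrix methods replace the $m$ Hessians of a multi-objective problem by one weighted sum. This article measures the cost of that replacement when the objectives are strongly convex with condition number $\kappa\ge2$ and the Pareto optimal point attached to a given reference vector is sought. One call returns all values, all gradients and one weighted Hessian. Let $\epsilon$ be a small relative accuracy and $\ell=\log(1/\epsilon)$. Every method, even a randomized one, needs at least a constant times $\kappa^{1/3}\ell^{2/3}+\ell/\log(2+\ell/\kappa)$ calls on some quadratic problem whose numbers of objectives and variables are polynomial in $\kappa$ and $\ell$. A deterministic trust region scheme attains this bound on quadratic problems, with $\kappa\log m$ in place of $\kappa$ and up to a factor $\log(2+\kappa\log m)$. For objectives with Lipschitz Hessians it needs $O(\ell/\log\ell)$ calls plus a number independent of $\epsilon$, without any nondegeneracy assumption. Thus, for fixed regularity constants and problems of sufficiently large polynomial size in $k$, the optimal worst-case error after $k$ calls is $k^{-\Theta(k)}$.

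**Keywords** Trust region method · Multi-objective optimization · Common matrix · Superlinear convergence · Randomized lower bound

**Mathematics Subject Classification** 49M15 · 65K05 · 90C25 · 90C29 · 90C60

## 1 Introduction

Consider the unconstrained problem

$$(MOP)\qquad \min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,\qquad m\ge2 .$$

Newton's method of Fliege et al. [12] uses the Hessian of every objective. It solves a strongly convex quadratic problem in one step, and it converges locally quadratically for strongly convex objectives with Lipschitz Hessians. The global rates of Wu et al. [21] also use all $m$ Hessians.

This is expensive when $m$ is large. Ansary and Panda [1] therefore used a single matrix for all objectives. Bisui and Panda [4] brought the idea to trust region methods, with an explicit radius and a secant equation designed to approximate $\sum_j\lambda_j\nabla^2f_j$. Further common-matrix methods appear in [9,10,15]. The rates established in this line of work are linear, or asymptotic under additional hypotheses. Stabilized sequential quadratic programming [13] tolerates degenerate multipliers, but its fast rate is local and depends on the geometry at the solution. The global superlinear rate of [14] requires strong monotonicity, which fails for a Lagrangian that is linear in its multipliers.

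These results do not say how much of the speed of Newton's method one matrix can retain. That question is studied here for strongly convex objectives and for the Pareto optimal point determined by a reference vector. A method receives the exact weighted Hessian, with weights of its own choice, together with all values and gradients. Without Hessians, relative accuracy $\epsilon=e^{-\ell}$ is reached in $O(\sqrt\kappa\,\ell)$ calls [17, Sect. 2.3]. With one matrix per call, the governing quantity is

$$T(\kappa,\ell)=\kappa^{1/3}\ell^{2/3}+\frac{\ell}{\log(2+\ell/\kappa)} .\tag{1}$$

The following results are obtained for $\kappa\ge2$ and $\epsilon\le1/144$.

* Every randomized method needs $\Omega(T(\kappa,\ell))$ calls on quadratic problems, once $m$ and $n$ exceed a fixed power of $\kappa\ell$. Memory and computation between calls are unrestricted.
* A deterministic scheme solves quadratic problems in $O\big(T(\kappa\log m,\ell)\log(2+\kappa\log m)\big)$ calls.
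* For objectives with Lipschitz Hessians, the same scheme needs $O(\ell/\log\ell)$ calls plus a number independent of $\epsilon$. The bound does not involve $n$, the size of the gradients, linear independence or strict complementarity.

The main points are the dependence on the accuracy and the validity of the lower bound under randomization.

Several ingredients come from earlier work. The scheme uses exponential smoothing [18] and acceleration over balls [6,16]. The form of its outer iteration and the scale of its radius follow Carmon et al. [8], and the damping of the momentum follows [5]. The exponent $1/3$ already occurs in [8], where the balls are handled by stochastic gradients at an additional cost of order $\epsilon^{-2}$. Here they are handled by common-matrix steps, and the smoothing error is paid only once over all scales.

The lower bound starts from Nesterov's tridiagonal quadratic [17]. Its links are placed at random among the objectives, as in [7], where a query shows only one objective. Gaussian matrices with a planted spike were used for a single quadratic by Simchowitz [19]. The second-order lower bounds in [2,3] concern one summand per query or a single nonquadratic function. The difficulty here is that each call shows the exact gradients of all objectives and a whole matrix, while a quadratic has no flat region in which a link could be hidden.

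Section 2 fixes the model. The scheme is developed in Sect. 3 and analysed in Sect. 4. Section 5 proves the lower bound and compares the two results. Section 6 gives conclusions and limitations.

## 2 Preliminaries

Norms are Euclidean or spectral, logarithms are natural, and vector inequalities are componentwise. Throughout, $F\in C^2$ and, for all $j,x,y$,

$$\mu I\preceq\nabla^2f_j(x)\preceq LI,\qquad \|\nabla^2f_j(x)-\nabla^2f_j(y)\|\le M\|x-y\|,\tag{2}$$

where $\mu>0$. Put $\kappa=L/\mu$. Quadratic problems correspond to $M=0$.

A reference vector in $\mathbb R^m$ is assumed to have been subtracted from $F$. Put $\varphi=\max_jf_j$.

**Definition 1** The *reference solution* $x^*$ is the minimizer of $\varphi$, and $\varphi^*=\varphi(x^*)$. Given $x^0$ and a positive number $U\ge\varphi(x^0)-\varphi^*$, a point $x$ is an *$\epsilon$-solution* if $\varphi(x)-\varphi^*\le\epsilon U$.

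The point $x^*$ is Pareto optimal because it is the unique minimizer. Conversely, every Pareto optimal point is obtained by taking its objective vector as the reference. If $F$ is quadratic and $F(x^0)=0$, then $x^*-x^0$ is the Newton direction of [12].

**Definition 2** (Tanabe et al. [20]) The *Pareto gap* of $x$ is $\omega(x)=\sup_y\min_j\{f_j(x)-f_j(y)\}$.

Choosing $j$ with $f_j(y)=\varphi(y)$ shows that $\omega(x)\le\varphi(x)-\varphi^*$.

**Definition 3** In one *call*, a method chooses $x$ and receives $F(x)$ and the Jacobian $JF(x)$. It then chooses any $\lambda\in\mathbb R^m$ and receives $\sum_j\lambda_j\nabla^2f_j(x)$. The method knows $x^0,\mu,L,M,U$. Its choices and output are measurable functions of the earlier replies and, if it is randomized, of an independent seed.

A call contains the full second-order information on the Lagrangian $\lambda^TF(x)$. The model therefore includes all quasi-Newton methods, as well as sequential quadratic programming and interior-point methods that evaluate one Lagrangian Hessian per iteration.

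For probability vectors, $KL(\lambda\|\nu)=\sum_j\lambda_j\log(\lambda_j/\nu_j)$ satisfies

$$KL(\lambda\|\nu)\ge\|\sqrt\lambda-\sqrt\nu\|^2,\tag{3}$$

with componentwise square roots. Three standard facts on the total variation distance $TV$ are used.

* **(F1)** $TV(\mathcal N(a,vI),\mathcal N(0,vI))\le\|a\|$ if $v\ge1/2$.
* **(F2)** $TV\le\sqrt{KL/2}$ (Pinsker's inequality).
* **(F3)** Suppose two experiments consist of successive random draws. Their distance is at most the sum of the expected distances between the conditional laws of the draws. The expectations may all be taken in either one of the experiments.

A *GOE matrix* is symmetric, with independent centred Gaussian entries on and above the diagonal, of variance $2$ on it and $1$ above it. Its law is invariant under orthogonal changes of basis.

**Theorem 1** (Davidson and Szarek [11, Theorems II.11 and II.13]) *A GOE matrix $W$ of order $n$ satisfies $\Pr(\|W\|>2\sqrt n+s)\le2e^{-s^2/4}$ for $s>0$. A $d\times P$ matrix with independent standard Gaussian entries has expected norm at most $\sqrt d+\sqrt P$.*

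## 3 Methodology

### 3.1 Determination of a trial step

For $A>0$ define

$$\Phi_A(z)=\log\sum_je^{Af_j(z)},\qquad\lambda_j(z)=e^{Af_j(z)-\Phi_A(z)},\qquad B(z)=\sum_j\lambda_j(z)\nabla^2f_j(z).$$

One call at $z$ provides the convex model

$$Q_z(w)=\log\sum_je^{A\left(f_j(z)+\nabla f_j(z)^T(w-z)\right)}+\frac A2(w-z)^TB(z)(w-z).$$

Let the trust region $\mathcal B$ be the open ball with centre $y$ and radius $\Delta$. Let $h$ be a differentiable, $\gamma$-strongly convex function on $\mathcal B$ that tends to $+\infty$ at the boundary. The trial step from $z\in\mathcal B$ leads to the solution $z^+$ of

$$P_{TR}(z):\qquad\min_{w\in\mathcal B}\;Q_z(w)+h(w).$$

Let $\hat z$ minimize $\Phi_A+h$ on $\mathcal B$, and put $G(w)=(\Phi_A+h)(w)-(\Phi_A+h)(\hat z)$.

**Lemma 1** *Suppose $0<\sigma\le1/50$, $2AL\Delta^2\le\sigma^2$ and $AM\Delta\le\sigma\gamma$. Then*

$$G(z^+)\le\min\{2\sigma^2,\;25\sigma\,G(z)\}.$$

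*Proof* Replacing $F$ by $AF$, assume $A=1$. Put $\hat\lambda=\lambda(\hat z)$. The definition of the weights gives

$$\Phi_1(w)-\Phi_1(\hat z)=\hat\lambda^T(F(w)-F(\hat z))+KL(\hat\lambda\|\lambda(w)).$$

Let $S=\nabla^2(\hat\lambda^TF)(y)+\frac\gamma2I$. Since $M\Delta\le\gamma/2$, on $\mathcal B$ we have $\nabla^2(\hat\lambda^TF)\preceq S\preceq\nabla^2(\hat\lambda^TF)+\gamma I$. The gradient of $\hat\lambda^TF+h$ vanishes at $\hat z$. Hence, by (3),

$$G(w)\ge\|\sqrt{\hat\lambda}-\sqrt{\lambda(w)}\|^2+\tfrac12(w-\hat z)^TS(w-\hat z).\tag{4}$$

Fix $w\in\mathcal B$, and put

$$d=w-z,\qquad\Gamma=G(z)+G(w),\qquad r_j=f_j(w)-f_j(z)-\nabla f_j(z)^Td.$$

Then $0\le r_j\le2L\Delta^2\le\sigma^2$. By (4), $\frac12d^TSd\le2\Gamma$. Therefore $\hat\lambda^Tr\le2\Gamma$ and $\gamma\|d\|^2\le8\Gamma$.

For $\nu=\lambda(z)$ or $\nu=\lambda(w)$, the triangle inequality and (4) give

$$\Big|\sqrt{\nu^Tr}-\sqrt{\hat\lambda^Tr}\Big|\le\sigma\|\sqrt\nu-\sqrt{\hat\lambda}\|\le\sigma\sqrt\Gamma .$$

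Consequently

$$|\nu^Tr-\hat\lambda^Tr|\le(2\sqrt2+\sigma)\sigma\Gamma\le3\sigma\Gamma.\tag{5}$$

The model error is

$$\Phi_1(w)-Q_z(w)=\varrho-\tfrac12d^TB(z)d,\qquad\varrho=-\log\sum_j\lambda_j(w)e^{-r_j}.$$

Jensen's inequality and $-\log s\ge1-s$ give

$$(1-\sigma^2/2)\,\lambda(w)^Tr\le\varrho\le\lambda(w)^Tr.$$

Taylor's formula gives

$$|\lambda(z)^Tr-\tfrac12d^TB(z)d|\le M\|d\|^3/6\le\tfrac83\sigma\Gamma .$$

Together with (5), the absolute model error is at most $\big(6\sigma+\frac{\sigma^2}2(2+3\sigma)+\frac83\sigma\big)\Gamma\le9\sigma\Gamma$. It is also at most $\sigma^2$, because $\varrho$ and $\frac12d^TB(z)d$ both lie in $[0,\sigma^2]$.

Since $z^+$ minimizes $Q_z+h$, the number $G(z^+)$ is at most the sum of the absolute model errors at $z^+$ and $\hat z$. Thus $G(z^+)\le2\sigma^2$ and $G(z^+)\le9\sigma(2G(z)+G(z^+))$. The result follows from $18/(1-9\sigma)\le25$. □

### 3.2 Determination of trust region radius

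Let $N\ge2$ be the number of outer iterations. Put $D=\log m$, $\eta=M^2U/\mu^3$ and

$$q=\frac1{400}\min\Big\{\Big(\frac N{\kappa D}\Big)^{1/2},\Big(\frac N\eta\Big)^{1/6}\Big\},\qquad t=\Big\lceil\frac{6\log(8N)}{\log(4+4q)}\Big\rceil,\qquad\zeta=\frac1{64N}.\tag{6}$$

The second entry of the minimum is omitted if $M=0$.

The state of the scheme consists of two points $x,v$ and a number $A\ge D/U$. It determines

$$A'=(1+q)A,\qquad y=\frac{x+qv}{1+q},\qquad\rho=\sqrt{\frac{32D}{\mu AN}},\qquad\Delta=\frac{q\rho}{1+q},\tag{7}$$

$$h(z)=\frac{\mu A'}{2q}\|z-x\|^2-\frac{16D}N\log\Big(1-\frac{\|z-y\|^2}{\Delta^2}\Big).\tag{8}$$

The trial steps, the point $\hat z$ and the function $G$ are now formed with $A'$ in place of $A$.

**Lemma 2** *The point $z$ reached from $y$ by $t$ successive trial steps satisfies $G(z)\le16D\zeta^2/N$ and $\|z-\hat z\|\le\zeta\Delta$.*

*Proof* The function $h$ is strongly convex with $\gamma=32D/(N\Delta^2)$. Put $\sigma=1/(50\sqrt{1+q})$. By (6), (7) and $A\ge D/U$,

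$$2A'L\Delta^2=\frac{64\kappa Dq^2}{(1+q)N}\le\sigma^2,\qquad\frac{A'M\Delta}\gamma=\frac{Mq^3\rho}{\mu(1+q)^2}\le\frac{q^3\sqrt{32\eta/N}}{(1+q)^2}\le\sigma .$$

Lemma 1 and $D>1/2$ now give

$$G(z)\le(25\sigma)^t=(4+4q)^{-t/2}\le(8N)^{-3}\le16D\zeta^2/N.$$

The second claim follows from $G(z)\ge\frac\gamma2\|z-\hat z\|^2$. □

### 3.3 Algorithm

**Step 1.** Choose $N\ge2$ and compute (6). Set $x=v=x^0$ and $A=D/U$.

**Step 2.** Compute $A',y,\Delta,h$ from (7) and (8).

**Step 3.** Set $z=y$. Replace $z$ by the solution of $P_{TR}(z)$, $t$ times in succession.

**Step 4.** Compute

$$c=\max\Big\{0,\;1-\frac{\|z-y\|^2}{\Delta^2}-2\zeta\Big\},\qquad p=x+\frac{1+q}q(z-x).$$

**Step 5.** Replace $(x,v,A)$ by

$$x^+=\frac{x+cqp}{1+cq},\qquad v^+=p,\qquad A^+=(1+cq)A.$$

If $N$ iterations have been completed, return $x$. Otherwise go to Step 2.

## 4 Convergence analysis

Put $\Psi_A=\Phi_A-A\varphi^*$ and

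$$E=\Psi_A(x)+\frac{\mu A}2\|v-x^*\|^2 .$$

Note that $0\le A(\varphi-\varphi^*)\le\Psi_A\le A(\varphi-\varphi^*)+D$. The next lemma shows that an iteration either increases $A$ substantially or reduces $E$. The initial value of $E$ is only $O(\log m)$, and it serves for the entire run.

**Lemma 3** *Suppose $E\le4D$, and put $\hat c=1-\|\hat z-y\|^2/\Delta^2$. Then $\hat c-4\zeta\le c\le\hat c$, and the value of $E$ after the iteration satisfies*

$$E^+\le E-\frac{16D}N(1-\hat c)+\frac DN .$$

*Proof* The bounds on $c$ follow from Lemma 2. Use the change of variable $z(w)=(x+qw)/(1+q)$. Then $z=z(p)$ and $\hat z=z(\hat p)$, where $\|p-\hat p\|\le\zeta\rho$. In this variable, $\Psi_{A'}+h$ becomes $\chi+b$, with

$$\chi(w)=\Psi_{A'}(z(w))+\frac{\mu Aq}{2(1+q)}\|w-x\|^2\ge0,\qquad b(w)=-\frac{16D}N\log\Big(1-\frac{\|w-v\|^2}{\rho^2}\Big).$$

Since $\Psi_{A'}$ is $\mu A'$-strongly convex, $\chi$ is $\mu Aq$-strongly convex. Strong convexity of $f_j$ and $f_j(x^*)\le\varphi^*$ give

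$$A'\big(f_j(z(x^*))-\varphi^*\big)\le A(f_j(x)-\varphi^*)-\frac{\mu Aq}{2(1+q)}\|x^*-x\|^2.$$

Hence $\chi(x^*)\le\Psi_A(x)$.

We have $\nabla b(\hat p)=\mu A(\hat p-v)/\hat c$, so $\hat p$ is the global minimizer of $\hat c\chi(w)+\frac{\mu A}2\|w-v\|^2$. Compare it with $x^*$, and write $\tau^2=\mu A(1+\hat cq)/2$ with $\tau>0$. This gives

$$\hat c\chi(\hat p)+\tau^2\|\hat p-x^*\|^2+\frac{16D}N(1-\hat c)\le\hat c\,\Psi_A(x)+\frac{\mu A}2\|v-x^*\|^2.\tag{9}$$

Step 5 gives $A^+=(1-c)A+cA'$ and $A^+x^+=(1-c)Ax+cA'z$. The $f_j$ are convex, and the log-sum-exp function is convex and monotone. Therefore

$$\Psi_{A^+}(x^+)\le(1-c)\Psi_A(x)+c\chi(p).$$

The bounds on $c$ and $\Psi_A(x)\le4D$ then yield

$$E^+\le(1-\hat c)\Psi_A(x)+16\zeta D+\hat c\chi(p)+\tau^2\|p-x^*\|^2.\tag{10}$$

It remains to replace $p$ by $\hat p$. By convexity of $b$,

$$\hat c\,(\chi(p)-\chi(\hat p))\le G(z)+\mu A\rho^2\zeta\le48\zeta D/N\le24\zeta D.$$

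By (9), $\tau\|\hat p-x^*\|\le2\sqrt D$. Since $1+q\le N$, also $\tau\|p-\hat p\|\le4\zeta\sqrt D$. Thus

$$\tau^2\|p-x^*\|^2\le\tau^2\|\hat p-x^*\|^2+24\zeta D.$$

Insert these estimates in (10) and use (9). The error terms sum to $64\zeta D=D/N$. □

**Theorem 2** *Under (2), Algorithm 3.3 makes $Nt$ calls and returns a point $x$ with*

$$\varphi(x)-\varphi^*\le4U(1+q)^{-N/2}.$$

*Proof* Since $\frac\mu2\|x^0-x^*\|^2\le U$, initially $E\le3D$. By Lemma 3 and induction, $E\le4D$ throughout. Summing the same lemma and using $E\ge0$ gives $\sum(1-\hat c)\le N/4$, where the sum runs over the iterations. Hence $\sum c\ge3N/4-4N\zeta\ge N/2$.

As $1+cq\ge(1+q)^c$, the final value of $A$ is at least $(D/U)(1+q)^{N/2}$. The theorem follows from $A(\varphi(x)-\varphi^*)\le E\le4D$. □

## 5 Lower bound and result analysis

The auxiliary symbols of this section are independent of those in Sects. 3 and 4.

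### 5.1 A chain hidden in Gaussian noise

Let $R\ge1$ and $N=4R-1$. Let $\beta\ge100N^2$ be an integer, and put $d=\beta^{10}$ and $P=d^2$. Draw independently

* standard Gaussian vectors $g_1,\dots,g_{N+1}\in\mathbb R^d$;
* uniform indices $J_1,\dots,J_N\in\{1,\dots,P\}$;
* GOE matrices $W_{ij}$ of order $2d$, for $i\le N$ and $j\le P$.

Put $w_i=(g_i,-g_{i+1})$ and

$$X_{ij}=W_{ij}+\mathbf 1_{\{j=J_i\}}\frac\beta{\sqrt d}\,w_iw_i^T.\tag{11}$$

The array $(X_{ij})_j$ is called link $i$.

A possibly randomized player is given $g_1$ and plays $R$ rounds. In each round the player submits $x_1,\dots,x_{N+1}\in\mathbb R^d$ and real weights $\lambda_{ij}$. With $z_i=(x_i,x_{i+1})$, the reply consists of all vectors $X_{ij}z_i$ and all matrices $\sum_j\lambda_{ij}X_{ij}$.

**Lemma 4** *With probability at least $0.95$, the vectors submitted in round $R$ satisfy $|g_i^Tx_i|\le\beta\|x_i\|$ for all $i>2R$.*

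*Proof* The game is changed in several steps, until the indices of the distant links are independent of the player's choices.

**Step 1: fresh noise.** Let $V_i$ be the span of the vectors $x_i$ submitted so far, the current round included. For each link, apply the Gram–Schmidt process over the rounds to the vectors $z_i$, and separately to the vectors $(\lambda_{ij})_j$. Let $\tilde z_i\in V_i\times V_{i+1}$ and $\tilde\lambda_i\in\mathbb R^P$ be the unit vectors added in the current round, or zero if none is added.

Complete the two orthonormal systems to bases, and express the three-index array $(X_{ij})_j$ in them. The replies determine exactly the entries with at least one index in the corresponding system. Condition on $g$, $J$ and the earlier replies. Apart from symmetry, the unseen entries are then independent Gaussian variables, with means given by the spike in (11) and with variance $1$, or $2$ on the diagonal. This follows by induction over the rounds from orthogonal invariance.

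In *Game A* the replies are instead

$$Y_{ij}=\zeta_{ij}+\mathbf 1_{\{j=J_i\}}\frac\beta{\sqrt d}(w_i^T\tilde z_i)\,w_i,\qquad Z_i=W_i+\tilde\lambda_{iJ_i}\frac\beta{\sqrt d}\,w_iw_i^T.\tag{12}$$

Here the standard Gaussian vectors $\zeta_{ij}$ and the GOE matrices $W_i$ are drawn afresh in every round. In the same bases, (12) contains an independent observation of every entry that is new in the round, with the correct mean and no larger variance. By discarding the rest and adding noise, the player can produce replies with exactly the original law. It is therefore enough to treat Game A.

Call an index $i$ *deep in round $t$* if $i\ge2t+1$. Let $\mathcal E$ be the event that, in some round and for some deep $i$,

$$\|\Pi_{V_i}g_i\|>\beta,\qquad\text{or}\qquad i\le N\ \text{ and }\ |\tilde\lambda_{iJ_i}|>\beta/\sqrt P,$$

where $\Pi$ denotes orthogonal projection. It suffices to prove $\Pr_A(\mathcal E)\le0.05$.

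**Step 2: limiting the deep replies.** *Game B* modifies (12) for deep links only. The signal in $Z_i$ is deleted, and the factor $w_i^T\tilde z_i$ in $Y_{ij}$ is replaced by its projection $a_i$ onto $[-2\beta,2\beta]$.

By Chebyshev's inequality, all $\|g_i\|^2\le2d$ except with probability $2(N+1)/d$. Suppose this holds, and run both games with the same $g$, $J$ and seed. Until $\mathcal E$ occurs, $a_i=w_i^T\tilde z_i$, and each deleted signal has Frobenius norm at most

$$\frac\beta{\sqrt P}\cdot\frac\beta{\sqrt d}\cdot4d=4\beta^{-3}.$$

Coupling the replies by (F1) gives

$$\Pr\nolimits_A(\mathcal E)\le\Pr\nolimits_B(\mathcal E)+2(N+1)/d+4RN\beta^{-3}.\tag{13}$$

**Step 3: generating the deep replies in advance.** Put $\Gamma=2\beta^2$. For all $i,j$ and $t\le R$, let

$$C^t_{ij}=\zeta^t_{ij}+\mathbf 1_{\{j=J_i\}}\Gamma w_i/\sqrt d,$$

with independent standard Gaussian $\zeta_{ij}^t$. In round $t$ of Game B, a deep reply can be generated as

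$$Y_{ij}=\varrho_iC_{ij}^t+\sqrt{1-\varrho_i^2}\,\zeta'_{ij},\qquad\varrho_i=a_i/(2\beta),\tag{14}$$

with new standard Gaussian noise $\zeta'_{ij}$. This has the correct law because $C^t$ has not been used earlier. Given $C$, formula (14) does not involve $J$, and it involves $g$ only through $\Pi_{V_i}g_i$ and $\Pi_{V_{i+1}}g_{i+1}$.

Given $J$, the array $C$ contains $r_i\le2R$ observations of the form $\Gamma g_i/\sqrt d$ plus standard noise. They are the first halves of the $C^t_{iJ_i}$ and the negated second halves of the $C^t_{i-1,J_{i-1}}$, whenever these links exist. So, given $(J,C)$, the $g_i$ are independent with laws $\mathcal N(\bar g_i,v_iI)$, where

$$v_i=\frac1{1+r_i\Gamma^2/d}\in[\tfrac12,1],\qquad\bar g_i=\frac{v_i\Gamma}{\sqrt d}\times(\text{sum of these observations}).\tag{15}$$

Given $J$ alone, $C$ is a centred Gaussian vector. Its covariance has $(N+1)d$ eigenvalues of the form $1+s$ with $0\le s\le2R\Gamma^2/d$, and all the others equal $1$. Each of the former contributes $\frac12(s-\log(1+s))\le s^2/4$ to the $KL$ divergence from the standard Gaussian law. By (F2), the distance from that law is at most

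$$R\Gamma^2\sqrt{N/d}=4R\sqrt N/\beta.\tag{16}$$

**Step 4: drawing coordinates when they are needed.** Game B can be run by drawing $J$, then $C$, then $g_1$. In round $t$, after the player's submission, one proceeds as follows.

1. For every deep $i$, draw the coordinate of $g_i$ along the new Gram–Schmidt vector $e$ of $V_i$, if there is one. Its law is $\mathcal N(\bar g_i^Te,v_i)$.
2. Draw the remaining coordinates of $g_{2t}$ and $g_{2t+1}$ according to (15).
3. Answer the links $i\le2t$ by (12). Answer the deep links by (14) and by fresh GOE matrices.

This is valid because, given $(J,C)$, the history depends on $g$ only through the coordinates already drawn.

Define *Game I* by two changes to this procedure. The array $C$ is standard Gaussian and independent of $J$, and the draws in item 1 have mean zero.

In Game I, the submission in round $t$ depends only on $C$, on $J_1,\dots,J_{2t-1}$ and on independent noise. Hence $J_{2t},\dots,J_N$ are uniform and independent of $C$ and of that submission.

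For a deep $i$, each observation in (15) is a column of a standard Gaussian $d\times P$ matrix $\mathbf C$, selected by one of these uniform indices. The average over the columns of the absolute inner product with $e$ is at most $\|\mathbf C\|/\sqrt P$. This has expectation at most $2$ by Theorem 1. Thus, in Game I,

$$\mathbb E|\bar g_i^Te|\le4R\Gamma/\sqrt d=8R\beta^{-3}.$$

Item 1 makes at most $RN$ draws in total. By (F1), (F3) and (16),

$$\Pr\nolimits_B(\mathcal E)\le\Pr\nolimits_I(\mathcal E)+4R\sqrt N/\beta+8R^2N\beta^{-3}.\tag{17}$$

Finally, in Game I every deep index satisfies $\mathbb E\|\Pi_{V_i}g_i\|^2\le R$ and, if $i\le N$, $\mathbb E\tilde\lambda_{iJ_i}^2\le1/P$. Markov's inequality gives

$$\Pr\nolimits_I(\mathcal E)\le RN(R+1)/\beta^2.\tag{18}$$

Since $R\le N/3$ and $\beta\ge100N^2$, each of the five error terms in (13), (17) and (18) is at most $0.01$. □

### 5.2 Test problems

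Given an integer $k\ge1$ and $\kappa\ge2$, put

$$R=2k+1,\quad N=4R-1,\quad\theta=\frac{8N}\kappa,\quad\delta=\frac1{60N\kappa},\quad\beta=\lceil10/\delta^2\rceil .$$

Draw the data of Sect. 5.1, and define

$$u_i=g_i/\|g_i\|,\qquad\bar w_i=(u_i,-u_{i+1}),\qquad H_{ij}=X_{ij}/(\beta\sqrt d).$$

Call the data *regular* if $\|W_{ij}\|\le4\sqrt d$ and $\big|\|g_i\|^2/d-1\big|\le1/\beta$ for all indices. By Theorem 1 and Chebyshev's inequality, this fails with probability at most $2NPe^{-d/4}+2(N+1)\beta^2/d\le0.02$. For regular data,

$$\big\|H_{ij}-\mathbf 1_{\{j=J_i\}}\bar w_i\bar w_i^T\big\|\le4/\beta+6/\beta\le\delta^2.\tag{19}$$

The variables are $x=(x_1,\dots,x_{N+1})$ and $s\in\mathbb R^N$, and the starting point is the origin. With $z_i=(x_i,x_{i+1})$ and $\bar s=\frac1N\sum_is_i$, the $NP$ objectives are

$$f_{ij}(x,s)=\frac\theta2\|(x,s)\|^2-u_1^Tx_1+\frac N2z_i^TH_{ij}z_i+\frac{4N}\delta(\bar s-s_i).\tag{20}$$

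The last term forces each link to receive about $1/N$ of the optimal multiplier, however small its variables are.

Assume from now on that the data are regular. Since $N\delta^2\le\theta/8$, condition (2) holds with $\mu=7\theta/8$, $L=7N=\kappa\mu$ and $M=0$.

Let $\mathbf L$ be the symmetric matrix of order $N+1$ with $\pi^T\mathbf L\pi=\sum_{i\le N}(\pi_i-\pi_{i+1})^2$. Put $\mathbf A=\theta I+\mathbf L$ and $\xi=\mathbf A^{-1}e_1$, where $e_1$ is the first coordinate vector.

**Lemma 5** *The vector $\xi$ is positive, $\mathbf A^{-1}$ is entrywise nonnegative, and*

$$\frac{\xi_i}{(1+\sqrt\theta)^2}\le\xi_{i+1}\le\xi_i,\qquad\mathbf A^{-1}\xi\le\frac{N+1}\theta\,\xi,\qquad\xi_1\le\min\Big\{2\theta\|\xi\|^2,\;\frac1{\theta(N+1)}+N\Big\}.$$

*Proof* The matrix $\mathbf A$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So its inverse is nonnegative.

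Define $\alpha>0$ by $2\sinh(\alpha/2)=\sqrt\theta$. Substitution shows that $\xi_i$ is a positive multiple of $\cosh((N+\frac32-i)\alpha)$. Hence $e^{-\alpha}\xi_i\le\xi_{i+1}\le\xi_i$, and $e^{\alpha/2}\le1+\sqrt\theta$.

By Cramer's rule, $\xi_i\det\mathbf A$ is the principal minor of $\mathbf A$ on the indices larger than $i$. This minor is nondecreasing in $\theta$. Therefore

$$(\mathbf A^{-1}\xi)_i=-\partial_\theta\xi_i\le\xi_i\operatorname{tr}\mathbf A^{-1}\le(N+1)\xi_i/\theta.$$

Since $1-e^{-\alpha}\le\sqrt\theta$, we have $\xi_1=\xi^T\mathbf A\xi\le2\theta\|\xi\|^2$. Summing rows of $\mathbf A\xi=e_1$ gives $\theta\sum_i\xi_i=1$ and $\xi_i-\xi_{i+1}=\theta\sum_{l>i}\xi_l\le1$. These imply the last bound. □

**Lemma 6** *For problem (20), $\varphi(0)-\varphi^*\le\xi_1$. The reference solution $(x^*,s^*)$ satisfies $\|x_i^*-\xi_iu_i\|\le\xi_i/9$ for every $i$.*

*Proof* Write $\pi_i=u_i^Tx_i$. Averaging $f_{iJ_i}$ over $i$ and using (19) gives

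$$\varphi(x,s)\ge\frac\theta4\|(x,s)\|^2+\frac12\pi^T\mathbf L\pi-\pi_1\ge\frac14\pi^T\mathbf A\pi-\pi_1\ge-\xi_1.\tag{21}$$

This proves the first claim. Since $\varphi^*\le0$, it also gives $\|(x^*,s^*)\|\le4/\theta$.

In the rest of the proof, $z_i$ and $\pi$ are evaluated at the solution. There is a probability vector $\lambda^*$, supported on the active objectives, with $\sum\lambda^*_{ij}\nabla f_{ij}=0$. Put $\nu_i=\sum_j\lambda_{ij}^*$. The equation in $s_i$ reads $\theta s_i^*=4(N\nu_i-1)/\delta$. Hence $|N\nu_i-1|\le\delta$.

If $f_{ij}$ is active and $j\ne J_i$, then $f_{ij}\ge f_{iJ_i}$ and (19) imply $(\bar w_i^Tz_i)^2\le2\delta^2\|z_i\|^2$. So every active pair, including $j=J_i$, satisfies $\|H_{ij}z_i-\bar w_i\bar w_i^Tz_i\|\le3\delta\|z_i\|$. It follows that

$$\Big\|N\sum_j\lambda^*_{ij}H_{ij}z_i-(\pi_i-\pi_{i+1})\bar w_i\Big\|\le6\delta\|z_i\|.$$

With $z_0=z_{N+1}=0$, the equation in $x_i$ therefore has the form

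$$\theta x_i^*+(\mathbf L\pi-e_1)_i\,u_i=r_i,\qquad\|r_i\|\le6\delta(\|z_{i-1}\|+\|z_i\|).\tag{22}$$

Let $E=\max_i\|x_i^*-\xi_iu_i\|/\xi_i$. The equations for $\xi$ and $\xi_2\le\xi_1$ give $\|z_{i-1}\|+\|z_i\|\le(1+E)(4+\theta)\xi_i$. Thus $\|r_i\|\le b\xi_i$, where $b=6\delta(4+\theta)(1+E)$.

By (22), the component of $x_i^*$ orthogonal to $u_i$ has norm at most $b\xi_i/\theta$. The parallel components satisfy $\mathbf A(\pi-\xi)=(u_i^Tr_i)_i$, so Lemma 5 gives $|\pi_i-\xi_i|\le b(N+1)\xi_i/\theta$. Since $N\ge11$ and $\kappa\ge2$,

$$E\le6\delta(1+4/\theta)(N+2)(1+E)\le6\delta N\kappa(1+E)=\frac{1+E}{10}.$$

Hence $E\le1/9$. □

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $k\ge1$, $\kappa\ge2$ and $m,n\ge(Ck\kappa)^{41}$. For every randomized method making at most $k$ calls, there is a quadratic problem satisfying (2), with $F(x^0)=0$ and $\varphi(x^0)-\varphi^*\le U$, on which the output $\bar x$ satisfies both statements below with probability at least $0.9$.*

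*(a) The error obeys*

$$\varphi(\bar x)-\varphi^*\ge\frac U{12}\Big(1+10\sqrt{k/\kappa}\Big)^{-24k}.$$

*(b) If $70k\le\kappa^{1/3}$ and $F(\bar x)\le F(x^0)$, then $\omega(\bar x)\ge U/8\ge\omega(x^0)/8$.*

*Proof* Problem (20) has at most $(Ck\kappa)^{41}$ objectives and variables. Larger sizes are reached by repeating objectives and adding variables that occur only in the term $\frac\theta2\|\cdot\|^2$. Translating and rescaling the variables, and rescaling $F$, changes $x^0,\mu,U$ arbitrarily and preserves $\kappa$. So take $x^0=0$, $\mu=7\theta/8$ and $U=\xi_1$. These values do not depend on the random data.

A call can be answered with two rounds of the game in Sect. 5.1, and the output $\bar x=(x,s)$ can be submitted in round $R=2k+1$. On data that are not regular, let the method behave arbitrarily wherever it is undefined. By Lemma 4, with probability at least $0.93$ the data are regular and

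$$|u_i^Tx_i|\le2\beta^{-4}\|x_i\|\le\delta\|x_i\|\qquad(i>2R).\tag{23}$$

By averaging, there are fixed regular data for which (23) holds with probability at least $0.9$ over the seed. It remains to derive (a) and (b) from (23).

(a) For $i>2R$, (23) gives $\|x_i-\xi_iu_i\|\ge\sqrt{1-\delta^2}\,\xi_i$. By Lemma 6, $\|x_i-x_i^*\|\ge\frac78\xi_i$. As $N+1=4R$, Lemma 5 gives

$$\sum_{i>2R}\xi_i^2\ge(1+\sqrt\theta)^{-8R}\sum_{i\le2R}\xi_i^2\ge(1+\sqrt\theta)^{-8R}\frac U{4\theta}.$$

Strong convexity of $\varphi$ now yields

$$\varphi(\bar x)-\varphi^*\ge\frac{7\theta}{16}\cdot\frac{49}{64}\sum_{i>2R}\xi_i^2\ge\frac U{12}(1+\sqrt\theta)^{-8R}.$$

Finally, $R\le3k$ and $\theta\le88k/\kappa$.

(b) Put $\pi_i=u_i^Tx_i$. If $F(\bar x)\le0$, then (21) gives $\frac\theta4\|x\|^2+\frac12\pi^T\mathbf L\pi\le\pi_1$. By (23) and the Cauchy–Schwarz inequality,

$$\pi_1\le\delta\|x\|+\sum_{i\le N}|\pi_i-\pi_{i+1}|\le\sqrt{(4\delta^2/\theta+2N)\,\pi_1}.$$

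Hence $\pi_1\le3N$.

Let $V=1/(\theta(N+1))$ and $y_i=\frac V2u_i$. Since $\bar w_i^T(y_i,y_{i+1})=0$, (19) gives, for every objective,

$$f_{ij}(x,s)-f_{ij}(y,s)\ge-\pi_1+\frac V2-\theta\|y\|^2\ge\frac V4-3N.$$

The condition $70k\le\kappa^{1/3}$ implies $V\ge25N$. So the last expression is at least $(V+N)/8$, which is at least $U/8$ by Lemma 5. □

### 5.3 Result analysis

**Theorem 4** *There are absolute constants $c,C>0$ such that the following statements hold under (2), for $\kappa\ge2$, $0<\epsilon\le1/144$ and $\ell=\log(1/\epsilon)$.*

1. *If $m,n\ge(\kappa\ell)^C$, a randomized method that makes at most $k\ge1$ calls and finds an $\epsilon$-solution of every quadratic problem with probability at least $1/2$ must have $k\ge c\,T(\kappa,\ell)$.*
2. *On quadratic problems, Algorithm 3.3 with a suitable $N$ finds an $\epsilon$-solution in at most $C\,T(\kappa\log m,\ell)\log(2+\kappa\log m)$ calls.*
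3. *For any $M\ge0$, Algorithm 3.3 with a suitable $N$ finds an $\epsilon$-solution with a number of calls at most*

$$C\Big((\kappa\log m)^2+\Big(\frac{M^2U}{\mu^3}\Big)^2+\frac\ell{\log\ell}\Big).$$

*Proof* Put $\psi_K(k)=k\log(1+\sqrt{k/K})$, and write $\asymp$ for equality up to absolute factors. If $\ell\le K$, then $T(K,\ell)\asymp K^{1/3}\ell^{2/3}\le K$. If $\ell\ge K$, then $T(K,\ell)\asymp\ell/\log(2+\ell/K)$. In both cases $\psi_K(T(K,\ell))\asymp\ell$. Also, $\psi_K(k)/k$ increases with $k$, and a constant factor before the square root changes $\psi_K$ by at most a constant factor.

For statement 1, suppose $k<c\,T(\kappa,\ell)$ with $c$ small. Then $k\le\kappa\ell$, so Theorem 3 applies when $C$ is large. Moreover $24k\log(1+10\sqrt{k/\kappa})<\ell/2$. With probability at least $0.9$, the error therefore exceeds $U\sqrt\epsilon/12\ge\epsilon U$.

For statements 2 and 3, return to the notation of (6). If $N\ge\max\{2,(\kappa D)^2,\eta^2\}$, then $q\ge N^{1/12}/400$. In that case $t$ is bounded by an absolute constant and $\log(1+q)\asymp\log N$. Taking also $N\ge C\ell/\log\ell$ in Theorem 2 proves statement 3.

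If $M=0$, Theorem 2 gives an $\epsilon$-solution with $N=O(T(\kappa D,\ell))$. We have $t=O(1)$ if $N\ge(\kappa D)^2$, and $t=O(\log(2+\kappa D))$ otherwise. This proves statement 2. □

**Corollary 1** *Fix $\kappa\ge2$ and $M^2U/\mu^3$. Let $\epsilon\to0$ with $n\ge(\kappa\ell)^C$ and $(\kappa\ell)^C\le m\le\exp(\ell^{1/3})$. For deterministic methods, and also for randomized methods with success probability at least $1/2$, the optimal worst-case number of calls for an $\epsilon$-solution is*

$$\Theta\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big).$$

*Proof* Combine statements 1 and 3 of Theorem 4, using $(\log m)^2\le\ell^{2/3}$. □

## 6 Conclusion

For strongly convex objectives with Lipschitz Hessians, the effect of using one common matrix can be summarized as follows.

(i) One exact weighted Hessian per call gives a global error bound $k^{-\Omega(k)}$ for the reference solution. The bound applies beyond a threshold that depends on $m$ only through $\log m$, and it needs no nondegeneracy assumption.

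(ii) When $m$ and $n$ may grow polynomially with $k$, no method improves this order, even with randomization. The hard problems are quadratic, so Newton's method with all $m$ matrices solves them in one step.

(iii) On quadratic problems of sufficiently large polynomial size, (1) gives the complexity at every accuracy $\epsilon\le1/144$, up to factors polylogarithmic in $\kappa$ and $m$. Even reducing the Pareto gap by a factor of ten, without worsening any objective, takes $\Omega(\kappa^{1/3})$ calls.

The accuracy-dependent lower bound concerns the reference solution. For an arbitrary Pareto optimal point that dominates $x^0$, only Theorem 3(b) is proved. Asymptotic quadratic convergence for fixed $m$ is not excluded, and the exponent $41$ has not been optimized. The upper bounds count calls, use known constants and assume that the convex subproblems are solved exactly. Removing the remaining logarithmic factors, and finding the randomized complexity for a moderate number of objectives, are left for future work.
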